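# A One-Step Proof of an Error Bound for Linear Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear interpolation on a simplex remains practical in dimensions where many other interpolants do not. For a function with Lipschitz gradient on an open convex set, Lux, Watson, Chang, Hong, and Cameron bounded its error in terms of the edge lengths of the simplex and the smallest singular value of its edge matrix. This paper proves that bound by applying Rolle's theorem once, to a function that shrinks the simplex and the evaluation point together toward one vertex. The proof needs no lemmas, no integration, no Taylor remainder estimate, and no estimate of the gradient of the interpolant. It covers points inside and outside the simplex, and gives the known sharper form of the bound in which the second term is halved.

**Keywords** linear interpolation · extrapolation · simplex · error bound · Rolle's theorem

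## 1 Introduction

Error bounds for linear interpolation are used in finite element analysis [3], derivative-free optimization [4,6], and the approximation of scattered data [7]. In one dimension they have a classical proof due to Cauchy [5]: subtract a quadratic chosen to create an extra zero of the error, then apply Rolle's theorem. In several dimensions the nodes do not lie on a line, and the standard proofs rely on Taylor expansion instead.

The setting of this paper is that of [7, Section 5]. The set $S\subset\mathbb{R}^d$ is open and convex, and $f:S\to\mathbb{R}$ is differentiable with

$$\|\nabla f(x)-\nabla f(y)\|_2\le\gamma\|x-y\|_2\qquad\text{for all }x,y\in S.$$

The points $x_0,\ldots,x_d\in S$ are the vertices of a $d$-simplex, and $\hat f$ is the affine function that agrees with $f$ at these points. The matrix $M=(x_1-x_0,\ldots,x_d-x_0)$ has smallest singular value $\sigma_d>0$, and $k=\max_j\|x_j-x_0\|_2$. The main theorem of [7] states that for every $z\in S$,

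$$\big|f(z)-\hat f(z)\big|\le\frac{\gamma\|z-x_0\|_2^2}{2}+\sqrt d\,\frac{\gamma k^2}{\sigma_d}\,\|z-x_0\|_2. \tag{1}$$

This paper shows that Cauchy's device proves (1) directly when the variable in Rolle's theorem is the *scale* of the whole configuration. The contribution is the proof. The inequality, including the improved constant obtained below, follows from earlier work.

Section 2 reviews the earlier proofs and Section 3 gives the new one. Section 4 examines the strength of the resulting estimates, Section 5 compares the proofs, and Section 6 summarizes.

## 2 Earlier Proofs

Both established routes to (1) begin by proving or quoting the Taylor estimate

$$\big|f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big|\le\frac{\gamma}{2}\|y-x\|_2^2,\qquad x,y\in S. \tag{2}$$

They are described here for credit and comparison. Section 3 uses none of the results in this section.

### 2.1 Gradient Estimation

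Lux et al. [7] use three lemmas. The first is (2), proved by integration. The second bounds a vector by its inner products with the columns of a nonsingular matrix. The third applies Rolle's theorem on each of the $d$ edges at $x_0$ and deduces a bound on $\|\nabla f(x_0)-\nabla\hat f\|_2$. The error at $z$ is then split into a Taylor remainder and a gradient error.

The analysis of simplex gradients in optimization has the same outline; see Kelley [6] and Conn, Scheinberg, and Vicente [4, Chapter 2]. Using (2) in place of Rolle's theorem on each edge halves the second term of (1).

### 2.2 Multipoint Taylor Expansion

The second route goes back to Ciarlet and Wagschal [3] and was developed by Waldron [10], who also gave the sharp pointwise bound inside the simplex [9]. Let $w_0,\ldots,w_d$ be the barycentric coordinates of $z$. Cao, Wen, and Yuan [2, Theorem 3.1] apply (2) about a common center $u$, at $z$ and at every vertex. In the weighted sum of these estimates the constant and linear terms cancel, leaving

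$$\big|f(z)-\hat f(z)\big|\le\frac{\gamma}{2}\Big(\|z-u\|_2^2+\sum_{j=0}^d|w_j|\,\|x_j-u\|_2^2\Big). \tag{3}$$

They work on $\mathbb{R}^d$, but their argument is valid on $S$ for $u\in S$. Taking $u=x_0$ and bounding the weights by means of $\sigma_d$ gives (1), again with the second term halved. This is the simplest earlier route known to the present author, and the closest to the proof below, which uses the same weights.

## 3 Theoretical Error Bound

The only result about derivatives needed here, besides the rules of differentiation, is Rolle's theorem: a differentiable function $g:[0,1]\to\mathbb{R}$ with $g(0)=g(1)$ satisfies $g'(\tau)=0$ for some $0<\tau<1$.

**Theorem** Let $S\subset\mathbb{R}^d$ be open and convex, and let $f:S\to\mathbb{R}$ have a $\gamma$-Lipschitz gradient in the 2-norm. Let $\hat f$ be the affine interpolant of $f$ at the vertices $x_0,\ldots,x_d\in S$ of a $d$-simplex, with $M$, $\sigma_d$, and $k$ as in Section 1. Then for every $z\in S$,

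$$\big|f(z)-\hat f(z)\big|\le\frac{\gamma\|z-x_0\|_2^2}{2}+\sqrt d\,\frac{\gamma k^2}{2\sigma_d}\,\|z-x_0\|_2.$$

In particular, (1) holds.

*Proof.* Moving the origin and subtracting an affine function from $f$ change neither the error nor $\gamma$. So assume $x_0=0$, $f(0)=0$, and $\nabla f(0)=0$. Write $z=Mw=\sum_{j=1}^d w_jx_j$. Since $\hat f$ is now linear, the error at $z$ is $E=f(z)-\sum_{j=1}^d w_jf(x_j)$. The function

$$g(t)=f(tz)-\sum_{j=1}^d w_jf(tx_j)-Et^2$$

is defined on $[0,1]$ by convexity of $S$, is differentiable, and vanishes at both endpoints. By Rolle's theorem, for some $0<\tau<1$,

$$2\tau E=\langle\nabla f(\tau z),z\rangle-\sum_{j=1}^d w_j\langle\nabla f(\tau x_j),x_j\rangle. \tag{4}$$

The Lipschitz condition gives $\|\nabla f(\tau x)\|_2\le\gamma\tau\|x\|_2$ for $x\in S$, so by the Cauchy–Schwarz inequality,

$$2|E|\le\gamma\|z\|_2^2+\gamma k^2\|w\|_1 .$$

Finally, $\|w\|_1\le\sqrt d\,\|w\|_2\le\sqrt d\,\|z\|_2/\sigma_d$, because $z=Mw$. □

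The function $g$ has a direct meaning. Apart from the term $Et^2$, it is the interpolation error at $tz$ for the simplex with vertices $0,tx_1,\ldots,tx_d$. This error goes from $0$ to $E$ as the configuration grows from a point to its full size. Rolle's theorem selects a scale at which it changes at the same rate as the parabola $Et^2$, and the Lipschitz condition limits that rate. The signs of the $w_j$ play no role, so extrapolation needs no separate treatment.

## 4 Examples and Analysis

This section is not needed for the proof. It shows that the short argument gives optimal constants, and that (4) retains information that (3) discards. The standard basis of $\mathbb{R}^d$ is denoted $e_1,\ldots,e_d$.

### 4.1 Equality in Every Dimension

Take $S=\mathbb{R}^d$, $f(x)=\gamma\|x\|_2^2/2$, $x_0=0$, and $x_j=ke_j$, so that $\sigma_d=k$. For $s>0$ let $z=-s(1,\ldots,1)/\sqrt d$. Then $\|z\|_2=s$ and $\hat f(z)=-\sqrt d\,\gamma ks/2$, so

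$$f(z)-\hat f(z)=\frac{\gamma s^2}{2}+\sqrt d\,\frac{\gamma k^2}{2\sigma_d}\,s.$$

Hence neither constant in the Theorem can be reduced, in any dimension.

### 4.2 A Product Form

Substituting $z=\sum_j w_jx_j$ into the second argument of the first inner product in (4) gives

$$2\tau E=\sum_{j=1}^d w_j\big\langle\nabla f(\tau z)-\nabla f(\tau x_j),\,x_j\big\rangle.$$

Therefore, under the assumptions of the Theorem and in the original coordinates,

$$\big|f(z)-\hat f(z)\big|\le\frac{\gamma}{2}\sum_{j=1}^d|w_j|\,\|x_j-x_0\|_2\,\|z-x_j\|_2. \tag{5}$$

For $d=1$ this is the classical bound $\gamma|z-x_0|\,|z-x_1|/2$. In general it is a bound of Newton type, akin to the integral error formulas of de Boor [1] and Sauer and Xu [8], and no novelty is claimed for it.

To compare (5) with (3), take $S=\mathbb{R}^2$, $x_0=(0,0)$, $x_1=(a,0)$, $x_2=(0,b)$, and $z=(a,b)$, with $a,b>0$. The right side of (5) is $\gamma ab$, which is attained by $f(\xi,\eta)=\gamma\xi\eta$. All weights in (3) have absolute value one, so the best $u$ is the center of the rectangle, where (3) gives $\gamma(a^2+b^2)/2$. This is larger by an unbounded factor as $a/b\to\infty$. Refinements of (3) are obtained in [2, Sections 4 and 5] by longer arguments.

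## 5 Discussion

Table 1 lists what each proof of (1) requires when it is written out in full.

| Proof | Preliminary estimates for $f$ | Analytic steps |
|---|---|---|
| Lux et al. [7] | Taylor estimate, gradient error | Rolle's theorem on $d$ edges, (2) at one point |
| Simplex gradient [4,6] | Taylor estimate, gradient error | (2) at $d+1$ points |
| Multipoint Taylor [2], $u=x_0$ | Taylor estimate | (2) at $d+1$ points |
| Section 3 | **None** | **Rolle's theorem once** |

**Table 1** Ingredients of four proofs of (1). Each also uses the Cauchy–Schwarz inequality and the definition of $\sigma_d$.

The gradient route passes through two auxiliary quantities, the Taylor remainder and the gradient error. The multipoint route removes the gradient error. Section 3 removes the Taylor remainder as well, by reaching an exact expression for $E$ before taking any inequality. The saving over the multipoint route is one lemma, which is smaller than the saving over [7]. The two arguments are also related, since (4) is a mean value counterpart of the integral error formulas of multipoint Taylor type [3,10].

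The Taylor estimate is in fact a limiting case of the result. Put $x_j=x_0+he_j$ for small $h>0$. Then $k^2/\sigma_d=h$, and $\nabla\hat f$ is a vector of forward difference quotients converging to $\nabla f(x_0)$. As $h\to0$, (1) becomes (2). Any self-contained proof of (1) must therefore do enough work to establish (2). The textbook proof of (2) by Rolle's theorem is the argument of Section 3 with the sums deleted. Thus the full interpolation bound costs only a weighted sum and one norm inequality more than this limiting case.

## 6 Conclusion

This paper provides: 1) a self-contained proof of the error bound of [7], under its original hypotheses and with optimal constants, from a single application of Rolle's theorem (Section 3); and 2) a short derivation of a product form of the error bound from the same identity (Section 4). Both come from varying the scale of the simplex, which reduces the problem in any dimension to one function of one variable.
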